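\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vio}{\operatorname{vio}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\Oh}{\mathcal O}
\newcommand{\Proj}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathrm{out}}

\title{GALA: A Gauge-and-Lottery Method for Nonconvex--Concave Minimax Problems with Convex Coupled Feasible Sets and Nonconvex Constraint Functions}
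\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complexity bounds for nonconvex--concave minimax problems with coupled constraints $c(x,y)\le0$ usually assume that every $c_i(x,\cdot)$ is convex, although the problem depends on $c$ only through its feasible sets. We ask whether convexity of these sets is enough. Lagrangian duality can then fail, and the sets may have no smooth convex description satisfying Slater's condition. We show that the answer is nevertheless yes. Under Slater and nondegeneracy conditions, a deterministic method, GALA, finds an $\eps$-KKT point with $\tilde\Oh(\eps^{-2})$ first-order evaluations in the strongly concave case and $\tilde\Oh(\eps^{-5/2})$ in the concave case, independently of the dimensions. These are the exponents of the problem without coupled constraints. They improve the bounds $\Oh(\eps^{-7/2})$ and $\Oh(\eps^{-4})$ recently proved for convex constraint functions. The method replaces the Lagrange multiplier by a lottery over a few nearby points, which preserves concavity. If the sets are not convex, exponentially many evaluations are needed, even for one constraint and a strongly concave objective.
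\end{abstract}

\section{Introduction}

We study the minimax problem
\begin{equation}\label{P}
\min_{x\in\X}\ \max_{\substack{y\in\Y\\ c(x,y)\le0}}f(x,y).\tag{P}
\end{equation}
Here $\X\subseteq\R^n$ and $\Y\subseteq\R^m$ are compact convex sets, $f$ and $c=(c_1,\dots,c_p)$ are smooth, and $f$ is concave in $y$. We assume that the \emph{set} $\{y:c(x,y)\le0\}$ is convex for each $x$. The functions $c_i(x,\cdot)$ need not be convex, and neither need the sets that they define individually.

Without coupled constraints, an $\eps$-stationary pair can be found with $\tilde\Oh(\eps^{-2})$ gradients under strong concavity and $\tilde\Oh(\eps^{-5/2})$ under concavity \cite{LJJ}. Zhang, Xu, and So \cite{ZXS} removed the logarithms and proved matching lower bounds for projected zero-respecting methods. Linear coupled constraints were treated in \cite{Dai,THZ}. For nonlinear ones, the augmented Lagrangian method FAL of Lu and Mei \cite{LM1,LM2} reaches an $\eps$-KKT point with $\tilde\Oh(\eps^{-7/2})$ and $\tilde\Oh(\eps^{-4})$ evaluations in the two cases. Cao et al.\ \cite{Cao} analyzed a stochastic penalty method. Zhang, Zhang, Xu, and Dai \cite{ALDER} obtained $\Oh(\eps^{-7/2})$ and $\Oh(\eps^{-4})$ with the single-loop method ALDER. All of these works require convexity of each $c_i(x,\cdot)$.

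Our question arises from \cite{ALDER}. That paper uses an extended Mangasarian--Fromovitz constraint qualification (EMFCQ) from nonconvex programming, and its multiplier, feasibility, and complementarity estimates make no use of convexity. Only its solver does. Does the complexity of \eqref{P} depend on convexity of the constraint functions, or only on convexity of the sets?

For a single convex program, Lasserre \cite{Las1,Las2} showed that the KKT conditions characterize optimality for any nondegenerate description of a convex set with a Slater point. Duality is not so robust. The problem $\max\{y:|y|\le1,\ y-y^2/4\le0\}$ has value $0$, while its Lagrangian dual has value $1/4$. Hence \eqref{P} can no longer be lifted to a smooth minimax problem in $(x,\lambda)$ and $y$. Some nonconvex descriptions, such as bounds on ratios or products, can be convexified by hand. Proposition~\ref{prop:norep} shows that this is impossible in general. To our knowledge, no polynomial oracle bound was known for the class considered here. Table~\ref{tab} compares the results.

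\begin{table}[ht]
\centering\small
\caption{First-order evaluations needed for an $\eps$-KKT point.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Method & Coupled constraints & Strongly concave & Concave\\
\hline
MC-EGM \cite{ZXS} & none & $\Oh(\eps^{-2})$ & $\Oh(\eps^{-5/2})$\\
FAL \cite{LM1,LM2} & convex functions & $\tilde\Oh(\eps^{-7/2})$ & $\tilde\Oh(\eps^{-4})$\\
ALDER \cite{ALDER} & convex functions & $\Oh(\eps^{-7/2})$ & $\Oh(\eps^{-4})$\\
\textbf{GALA} (Theorem~\ref{thm:main}) & \textbf{convex sets} & $\tilde\Oh(\eps^{-2})$ & $\tilde\Oh(\eps^{-5/2})$\\
\hline
Lower bound (Proposition~\ref{prop:hard}) & nonconvex sets & $2^{\eps^{-\Omega(1)}}$ & $2^{\eps^{-\Omega(1)}}$\\
\hline
\end{tabular}
\end{table}

\textbf{Contributions.}
\begin{itemize}
\item We prove that convex feasible sets suffice for the exponents of the uncoupled problem. If $f(x,\cdot)$ is $\sigma$-strongly concave with $\sigma\ge0$, GALA uses $\Oh(\eps^{-2}(\sigma+\eps)^{-1/2}\log^5(1/\eps))$ evaluations. The bound also holds with additional convex constraints that satisfy only the EMFCQ of \cite{ALDER}.
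\item We introduce a substitute for the multiplier: a convex family of lotteries, each supported on $p+1$ points near the current iterate. It yields upper models that are concave in $y$, with an error that does not depend on the dimensions.
\item We show that our class cannot be reduced to smooth convex constraint functions by changing the description. We also deduce from \cite{BCCH} that the EMFCQ alone, without convex sets, does not give polynomial complexity.
\end{itemize}
When all $c_i(x,\cdot)$ are convex, our exponents are those one would expect from applying \cite{ZXS} to the lifted problem. The main content is the case in which lifting is unavailable. As in \cite{ALDER}, we count oracle evaluations only. GALA has nested loops and solves explicit convex--concave auxiliary problems with semi-infinite constraints, whose arithmetic cost we do not bound. We also require the assumptions, and the oracle, on a fixed neighborhood of $\X\times\Y$.

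Several ingredients are known. Gauges are used in first-order methods in \cite{LG,Ren}, Gaussian smoothing in \cite{NS}, and acceleration through inexact proximal steps in \cite{LMH}. Pooling a distribution into one conditional mean per action is standard in information design \cite{KG}. Smoothing has been applied to general nonsmooth minimax problems, with dimension-dependent bounds, in \cite{SL}. A different relaxation of convexity, through a hidden change of variables, is studied for minimization in \cite{FHLW}.

\textbf{Organization.}
Section~\ref{sec:method} describes GALA, and Section~\ref{sec:analysis} proves its complexity bounds. Section~\ref{sec:examples} gives two examples that delimit the result. Section~\ref{sec:concl} concludes.

\textbf{Notation.}
Norms are Euclidean, and $\B$ is the closed unit ball. For a closed convex set $S$, we write $\Proj_S$ for the projection, $N_S$ for the normal cone, and $S_\rho:=S+\rho\B$. An \emph{evaluation} returns the values and gradients of $f,c_1,\dots,c_p$ at one point. The symbol $\tilde\Oh$ hides powers of $\log(1/\eps)$.

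\section{A Gauge-and-Lottery Method}\label{sec:method}

The parameters used in this section are fixed in Section~\ref{sec:analysis}. Let
\[
C(x):=\{y\in\Y_r:c(x,y)\le0\}.
\]
Given a \emph{center} $a\in\Y$ in the interior of $C(x)$, define the truncated gauge
\[
g(x,y):=\min\{t\ge1:\ a+(y-a)/t\in C(x)\}.
\]
It is the maximum of $1$ and the Minkowski functional of $C(x)-a$ at $y-a$, so it is convex in $y$ however $C(x)$ is described. With $z=(x,\zeta)\in\R^n\times\R^m$, set
\begin{align*}
F_0(z,y)&:=f(x,y)-\frac\eps2\|y-y_0\|^2+\frac\gamma2\bigl(\|\zeta\|^2-\dist^2(y+\zeta,\Y)\bigr),\\
F(z,y)&:=F_0(z,y)-\Lambda\bigl(g(x,y)-1\bigr).
\end{align*}
The last term of $F_0$ is the usual augmented Lagrangian of the constraint $y\in\Y$, with scaled multiplier $\zeta$. The function $F$ is $\mu$-strongly concave in $y$, where $\mu:=\sigma+\eps$.

Locally, $F$ is the minimum of $p+1$ smooth pieces $F_i$ (Lemma~\ref{lem:pieces}). It has concave kinks in $x$, so no proximal term makes it convex in $x$. Fixing a multiplier replaces $F$ by a smooth majorant $\sum_i\pi_iF_i$, but this majorant need not be concave in $y$. We therefore average translates of $F$ itself.

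A \emph{lottery} $\nu=(\pi_i,w_i)_{i=0}^p$ consists of a probability vector $\pi$ and atoms $w_i\in\R^{n+2m}$ with $\|w_i\|\le R$. We identify it with the vector $(\pi_i,\pi_iw_i)_{i=0}^p$, and convexity in $\nu$ always refers to these coordinates. Write $\nu[\varphi]:=\sum_i\pi_i\varphi(w_i)$.

Let $\mathcal H$ be the class of functions $H=\min_{0\le i\le p}H_i$ on $\R^{n+2m}$ with $H_i$ affine and $\|\nabla H_i\|\le2L_1$. The $i$th \emph{cell} of $H$ is the set where $i$ is the smallest minimizing index. For a standard Gaussian vector $\xi$, define
\begin{gather}
G_H:=\E\nabla H(\tau\xi),\qquad \Gamma_H(u):=\E H(\tau\xi)+\langle G_H,u\rangle,\notag\\
\M(u):=\{\nu:\ \nu[H]\ge\Gamma_H(u)-s^2\ \text{ for all }H\in\mathcal H\}.\label{eq:M}
\end{gather}
By concavity of $H$,
\begin{equation}\label{eq:tangent}
\E H(u+\tau\xi)\le\Gamma_H(u).
\end{equation}
Thus a lottery in $\M(u)$ bounds the smoothed value after a step $u$, for all $H$ simultaneously. At the current $z$, the available steps and lotteries are
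\[
\U:=\{u=(u_x,u_\zeta,u_y):\|u\|\le s,\ x+u_x\in\X\},\qquad \M_z:=\bigcup_{u\in\U}\M(u).
\]
For $y\in\Y_b$, put
\[
\psi_\nu(y):=\sum_{i=0}^p\pi_i\bigl[F((z,y)+w_i)+\ell\|w_i\|^2\bigr],\qquad
\psi(y):=\min_{\nu\in\M_z}\psi_\nu(y).
\]
Both functions are $\mu$-strongly concave. An iteration has three parts.
\begin{itemize}
\item The center is recomputed if $K$ iterations have passed since the last centering.
\item An accelerated method maximizes $\psi$ and finds a nearly optimal lottery with its step $u$.
\item A stationarity test is made at the approximate maximizer. It uses the \emph{local model} $H^y=\min_iH_i^y\in\mathcal H$, where $H_i^y$ is the linearization of $w\mapsto F_i((z,y)+w)$ at $0$, with value and gradient computed to accuracy $s^2$. If the test fails, $z$ moves by $(u_x,u_\zeta)$.
\end{itemize}
No sampling takes place. The Gaussian vector enters only through integrals of known functions.

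\begin{algorithm}[ht]
\caption{GALA}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} Take $(x_0,y_0)\in\X\times\Y$ with $c(x_0,y_0)\le0$. Set $z_0=(x_0,0)$ and $a=y_0$.
\For{$k=0,1,\dots$, writing $z=(x,\zeta)$ for $z_k$,}
\State \textit{Centering:} If $K$ divides $k$, compute a new center at $x$, starting from $a$ (Lemma~\ref{lem:center}).
\State \textit{Lottery:} Find $\tilde y\in\Y_b$, $u\in\U$, $\nu\in\M(u)$ with $\max_{\Y_b}\psi_\nu\le\psi(\tilde y)+s^2$ (Lemma~\ref{lem:inner}).
\State \textit{Test:} Set $H=H^{\tilde y}$, $G=G_H$, and $\chi=\max_{u'\in\U}\langle-G,u'\rangle$. If $\chi\le\eps s$, leave the loop.
\State \textit{Step:} $z_{k+1}=z_k+(u_x,u_\zeta)$.
\EndFor
\State \textbf{Output:} $x_\out=\Proj_\X(x-\frac{s}{2\eps}G_x)$, $y_\out=\Proj_\Y(\tilde y+\zeta)$, and $\lambda$ from \eqref{eq:lambda}.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}\label{sec:analysis}

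We begin with the assumptions and the accuracy criterion.

\begin{assumption}\label{ass}
There are $r,\delta\in(0,1]$, $L,D\ge1$, and $\sigma\ge0$ with the following properties.
\begin{enumerate}[label=(H\arabic*)]
\item $\X$ and $\Y$ are nonempty, compact, and convex, and $\Y_r$ has diameter at most $D$.
\item On $\X_r\times\Y_r$, the values and gradients of $f,c_1,\dots,c_p$ are bounded by $L$, and the gradients are $L$-Lipschitz. For $x\in\X_r$, the function $f(x,\cdot)$ is $\sigma$-strongly concave on $\Y_r$.
\item The set $C(x)$ is convex for every $x\in\X_r$.
\item For every $x\in\X$, there is $y_x\in\Y$ with $\max_ic_i(x,y_x)\le-\delta$. Moreover, $\|\nabla_yc_i(x,y)\|\ge\delta$ whenever $y\in C(x)$ and $c_i(x,y)\ge-\delta$.
\end{enumerate}
\end{assumption}

Condition (H4) quantifies the hypotheses of \cite{Las1}. By compactness, it holds for some $\delta$ if every $x\in\X$ has a Slater point and active constraints have nonzero $y$-gradients on $C(x)$. For convex $c_i(x,\cdot)$, the second property follows from the first. We use the KKT criterion of \cite{ALDER}.

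\begin{definition}
A triple $(x,y,\lambda)\in\X\times\Y\times\R^p_+$ is an $\eps$-KKT point of \eqref{P} if each of the following, evaluated at $(x,y)$, is at most $\eps$:
\begin{gather*}
\dist\bigl(0,\nabla_xf-J_xc^\top\lambda+N_\X(x)\bigr),\qquad
\dist\bigl(0,-\nabla_yf+J_yc^\top\lambda+N_\Y(y)\bigr),\\
\|[c]_+\|,\qquad \textstyle\sum_i|\lambda_ic_i|.
\end{gather*}
\end{definition}

Assumption~\ref{ass} is in force throughout this section. A \emph{constant}, including one hidden in $\Oh(\cdot)$, depends only on $(p,L,D,r,\delta)$. In Section~\ref{sec:aux}, $\eps$ is smaller than a suitable constant. Set
\begin{gather*}
b:=\min\Bigl\{\frac r2,\frac\delta L\Bigr\},\qquad
\theta(\rho):=\Bigl(\frac{\rho\delta}{4LD^2}\Bigr)^2,\qquad
b_1:=\frac{\theta(b)}{4L},\\
\gamma:=\frac{256(L+1)}{b^2},\qquad \Lambda:=4D(L+2+2\gamma).
\end{gather*}
Note that $y_x+b\B\subseteq C(x)$. Lemma~\ref{lem:pieces} supplies two more constants, $r_1$ and $L_1$. The remaining parameters are
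\begin{equation}\label{eq:par}
\begin{gathered}
\ell:=\max\{144(p+1)L_1,\ 2L_1/r_1\},\qquad \kappa:=4\sqrt{\log(1/\eps)},\\
s:=\frac{\eps}{4\ell\kappa^4},\qquad \tau:=\kappa s,\qquad R:=\kappa^2s,\qquad K:=\Bigl\lfloor\frac{b_1}{2s}\Bigr\rfloor.
\end{gathered}
\end{equation}
Thus $4\ell R^2=\eps s$ and $s\le\tau\le R=o(\eps)$.

\subsection{Auxiliary Results and KKT Guarantee}\label{sec:aux}

Call $a\in\Y$ \emph{admissible} for $x\in\X$ if $a+b_1\B\subseteq C(x')$ whenever $\|x'-x\|\le b_1/2$. The first lemma produces such centers. Its part (i) is a quantitative form of the supporting hyperplane property in \cite{Las1}.

\begin{lemma}\label{lem:center}
Let $x\in\X$.
\begin{enumerate}[label=(\roman*)]
\item If $a+\rho\B\subseteq C(x)$ with $\rho\in(0,1]$, $y\in C(x)$, and $c_i(x,y)\ge-\theta(\rho)$, then
\[
\langle\nabla_yc_i(x,y),y-a\rangle\ge\rho\delta/2.
\]
\item From any point of $\Y\cap C(x)$, $\Oh(1)$ evaluations give a center that is admissible for all points of $\X$ within distance $b_1/2$ of $x$.
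\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $h=\nabla_yc_i(x,y)$, so that $\|h\|\ge\delta$. Put $y'=a+\rho h/\|h\|$ and $t=\sqrt{\theta(\rho)}\le1$. By (H3) and smoothness,
\[
0\ge c_i(x,y+t(y'-y))\ge-t^2+t\langle h,y'-y\rangle-Lt^2D^2/2.
\]
Hence $\rho\delta-\langle h,y-a\rangle\le2LD^2t=\rho\delta/2$.

(ii) Write $\theta=\theta(b)$ and $\bar c(y)=\max_ic_i(x,y)$. While $\bar c(y)>-\theta/2$, replace $y$ by the minimizer over $y'\in\Y$ of
\[
\max_i\{c_i(x,y)+\langle\nabla_yc_i(x,y),y'-y\rangle\}+\tfrac L2\|y'-y\|^2,
\]
which majorizes $\bar c(y')$. Consider $y'=y+t(y_x-y)$. If $c_i(x,y)\ge-\theta$, the $i$th linearization is at most $\bar c(y)-tb\delta/2$ by (i). Otherwise it is at most $\bar c(y)-\theta/2+tLD$. A small constant $t$ shows that each step reduces $\bar c$ by a positive constant. After $\Oh(1)$ steps we reach $a$ with $\bar c(a)\le-\theta/2=-2Lb_1$. Then $a+b_1\B\subseteq C(x')$ for all $\|x'-x\|\le b_1$.
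\end{proof}

Next we describe the local structure of the gauge.

\begin{lemma}\label{lem:pieces}
There are constants $r_1\in(0,b_1/2]$ and $L_1\ge1$ with the following property. Let $a$ be admissible for $\bar x\in\X$, let $\bar y\in\Y_b$, and let $U=(\bar x,\bar y)+r_1\B$. Then $\Oh(1)$ evaluations identify a set $I\subseteq\{1,\dots,p\}$ such that $g=\max_{0\le i\le p}g_i$ on $U$. Here $g_i\equiv1$ for $i\notin I$. For $i\in I$, we have $g_i\ge1/2$, and $v_i:=a+(y-a)/g_i(x,y)$ satisfies
\begin{equation}\label{eq:gradg}
c_i(x,v_i)=0,\qquad
\nabla g_i=\omega_i\bigl(g_i\nabla_xc_i(x,v_i);\nabla_yc_i(x,v_i)\bigr),\qquad
\langle\nabla_yg_i,y-a\rangle=g_i,
\end{equation}
where $\omega_i:=\langle\nabla_yc_i(x,v_i),v_i-a\rangle^{-1}$ is positive and $\Oh(1)$.

For $(x,y)\in U$ and $\|\zeta\|\le1$, the pieces $F_i:=F_0-\Lambda(g_i-1)$ satisfy $F=\min_iF_i$, and their gradients are bounded by $L_1$ and $L_1$-Lipschitz. The quantities $F_i$, $\nabla F_i$, and $\omega_i$ can be computed to accuracy $\eta\le1/2$ with $\Oh(\log(1/\eta))$ evaluations.
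\end{lemma}

\begin{proof}
Let $\phi_i(x,y,t)=c_i(x,v)$ with $v=a+(y-a)/t$. For a small constant $\rho_0\le1/2$, these functions are defined for $(x,y)$ within $\rho_0$ of $(\bar x,\bar y)$ and $t\ge1-\rho_0$. There their gradients are $\Oh(1)$-bounded and $\Oh(1)$-Lipschitz, and
\[
\partial_t\phi_i=-\langle\nabla_yc_i(x,v),v-a\rangle/t.
\]
Put $\beta=b_1\delta/(4(1+D/b_1))$. Choose a constant $\rho_1\le\rho_0$ such that $\partial_t\phi_i$ changes by at most $\beta$ when $(x,y)$ and $t$ each move by at most $\rho_1$. Put $\theta_1=\min\{\theta(b_1),\beta\rho_1/2\}$. Choose a constant $\rho_2\le\rho_1$ such that $\phi_i$ changes by less than $\theta_1$ under moves of size $\rho_2$.

We have $\bar t:=g(\bar x,\bar y)\le D/b_1$. Bisection on feasibility finds $\hat t\in[\bar t,\bar t+\rho_2/3]$ with $\Oh(1)$ evaluations. Let $I=\{i:\phi_i(\bar x,\bar y,\hat t)\ge-\theta_1\}$, and take $r_1\le\rho_2$.

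For $i\in I$, Lemma~\ref{lem:center}(i) gives $\partial_t\phi_i(\bar x,\bar y,\hat t)\le-2\beta$. Hence $\partial_t\phi_i\le-\beta$ on $U\times[\hat t-\rho_1,\hat t+\rho_1]$. Also $|\phi_i(x,y,\hat t)|<2\theta_1\le\beta\rho_1$ on $U$. So $\phi_i(x,y,\cdot)$ has exactly one zero $g_i(x,y)$ in this interval. The implicit function theorem gives \eqref{eq:gradg} and the stated bounds. Bisection for the zero gives the evaluation count.

For $i\notin I$, $i\ne0$, we have $\phi_i<0$ on $U\times J$, where $J=[\hat t-\rho_2,\hat t+\rho_2]$. Put $\tilde g=\max_{0\le i\le p}g_i$. For $(x,y)\in U$ and $t\in J$, convexity of $C(x)$ now shows that $t\ge g(x,y)$ if and only if $t\ge\tilde g(x,y)$. Thus $g=\tilde g$ wherever either of them lies in the interior of $J$. In particular $\tilde g(\bar x,\bar y)=\bar t$. Since $\tilde g$ is $\Oh(1)$-Lipschitz, it stays in the interior of $J$ on $U$ if $r_1$ is a small enough constant.
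\end{proof}

In particular, $\psi_\nu$ and $\psi$ are $L_1$-Lipschitz on $\Y_b$. Define
\[
\Phi(z):=\max\{F_0(z,y):y\in\Y_b\cap C(x)\},
\]
which does not depend on the center. The next lemma shows that the gauge penalty is exact and that the boundary of $\Y_b$ plays no role.

\begin{lemma}\label{lem:exact}
Let $a$ be admissible for $x\in\X$, and let $\|\zeta\|\le b/6$.
\begin{enumerate}[label=(\roman*)]
\item $\max_{\Y_b}F(z,\cdot)=\Phi(z)\ge-L-1$.
\item If $\Phi(z)\le L+1$, then $\|\zeta\|\le b/8$.
\item If $y\in\Y_b$ and $\dist(y,\Y)\ge b/2$, then $F(z,y)\le\Phi(z)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\eps D^2\le1$. On $\Y_b$,
\begin{equation}\label{eq:F0lip}
\|\nabla_yF_0\|\le L+1+2\gamma=\Lambda/(4D)-1.
\end{equation}
For $y\in\Y_b$, the point $v=a+(y-a)/g(x,y)$ lies in $\Y_b\cap C(x)$, and $\|v-y\|\le D(g(x,y)-1)$. Hence $F(z,y)\le F_0(z,v)$. Since $F=F_0$ on $C(x)$, the equality in (i) follows. Testing with $y=y_x-\zeta$ gives $\Phi(z)\ge-L-1+\gamma\|\zeta\|^2/2$, which completes (i) and proves (ii). In (iii), $\dist(y+\zeta,\Y)\ge b/3$, so $F(z,y)\le L-\gamma b^2/24\le-L-2$.
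\end{proof}

The following lemma is the key step. It shows that each inequality in \eqref{eq:M} is nearly attained by a lottery that satisfies all the others, with a radius $R$ that is independent of the dimension.

\begin{lemma}\label{lem:lottery}
\begin{enumerate}[label=(\roman*)]
\item The set $\M_z$ is convex and compact. Each $\M(u)$ is closed under relabeling atoms and under \emph{pooling}, that is, replacing several atoms by their weighted mean with their total weight.
\item For every $H\in\mathcal H$ and $\|u\|\le s$, there is $\nu\in\M(u)$ with $\nu[H]\le\Gamma_H(u)+s^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\nu[H]=\sum_i\min_j\{\pi_iH_j(0)+\langle\nabla H_j,\pi_iw_i\rangle\}$ is concave and continuous in $\nu$, and $\Gamma_H$ is affine. Hence $\{(u,\nu):u\in\U,\ \nu\in\M(u)\}$ is convex and compact, and so is its projection $\M_z$. By Jensen's inequality, pooling does not decrease $\nu[H]$.

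(ii) We tilt the Gaussian measure and then pool it over the cells of $H$. Let $W=\langle u,\xi\rangle/\tau$, and let $\bar W$ be its projection onto $[-1,1]$. The variance of $W$ is at most $\kappa^{-2}$, so $\Pr(|W|>1)\le2\eps^8$. By Cauchy--Schwarz, $\E(W-\bar W)^2\le\sqrt6\,\eps^4$. Since $\E\bar W=0$, the density $1+\bar W\in[0,2]$ defines a probability measure $Q$.

Let $H'\in\mathcal H$. Gaussian integration by parts gives $\Gamma_{H'}(u)=\E[(1+W)H'(\tau\xi)]$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}H'(\tau\xi)\le(2L_1\tau)^2$. As $W-\bar W$ has mean zero,
\begin{equation}\label{eq:tilt}
|\E_QH'(\tau\xi)-\Gamma_{H'}(u)|\le4L_1\tau\eps^2.
\end{equation}

Let $S_i$ be the event that $\tau\xi$ lies in the $i$th cell of $H$, and let $S_j$ have the largest $Q$-probability. Let $S'$ be the union of the $S_i$ with $Q(S_i)<\eps^4$. Merge these events into $S_j$ and give their indices weight zero. For the remaining events, set $\pi_i=Q(S_i)$ and $w_i=\E_Q[\tau\xi\mid S_i]$. For every vector $h$, Jensen's inequality gives
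\[
\exp(\langle h,w_i\rangle/\tau)\le\E_Q[\exp\langle h,\xi\rangle]/\pi_i\le2\eps^{-4}\exp(\|h\|^2/2).
\]
With $h=w_i/\tau$, this yields $\|w_i\|^2\le2\tau^2\log(2\eps^{-4})\le R^2$. So $\nu=(\pi_i,w_i)_i$ is a lottery.

For every $H'\in\mathcal H$, concavity gives $\nu[H']\ge\E_QH'(\tau\xi)$. Since $\tau\eps^2=o(s^2)$, \eqref{eq:tilt} shows that $\nu\in\M(u)$. For $H$ itself, put $X=(H_j-H)(\tau\xi)$. Then
\[
\nu[H]\le\sum_i\pi_iH_i(w_i)=\E_QH(\tau\xi)+\E_Q[X\mathbf 1_{S'}].
\]
Under the Gaussian measure, $X$ has variance at most $(4L_1\tau)^2$ and vanishes with probability at least $1/(2p+2)$. Hence $(\E X)^2\le(2p+2)\operatorname{Var}X$ and $\E_QX^2=\Oh(\tau^2)$. As $Q(S')\le p\eps^4$, the last term in the display is $\Oh(\tau\eps^2)$. Together with \eqref{eq:tilt}, this proves (ii).
\end{proof}

For the rest of this subsection, $z=(x,\zeta)$ satisfies $x\in\X$ and $\|\zeta\|\le b/8$, and the center is admissible for $x$. Although $\psi$ is nonsmooth, its proximal map needs few evaluations. For $\bar y\in\R^m$, let
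\[
V(\bar y):=\max_{y\in\Y_b}\{\psi(y)-\ell\|y-\bar y\|^2\},
\]
and denote the maximizer by $y^*=y^*(\bar y)$.

\begin{lemma}\label{lem:prox}
For $\bar y\in\R^m$ and $\eta\in(0,1/2]$, $\Oh(\log^2(1/\eta))$ evaluations give $\hat y$ and $\nu\in\M_z$ such that $\|\hat y-y^*\|^2\le\eta$ and
\begin{equation}\label{eq:cert}
\psi_\nu(y)-\ell\|y-\bar y\|^2\le V(\bar y)+4L_1\eta\qquad\text{for all }y\in\Y_b.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Localization.} Put $y^c=\Proj_{\Y_b}(\bar y)$ and $\Y'=\Y_b\cap(y^c+\frac{r_1}2\B)$. On $\Y_b$ we have $\|y-\bar y\|^2\ge\|y-y^c\|^2+\|y^c-\bar y\|^2$. Therefore any $L_1$-Lipschitz function minus $\ell\|\cdot-\bar y\|^2$ attains its maximum over $\Y_b$ within $L_1/\ell\le r_1/2$ of $y^c$. So $y^*\in\Y'$, and it suffices to prove \eqref{eq:cert} on $\Y'$.

Take the pieces of Lemma~\ref{lem:pieces} at $(x,y^c)$. For $y\in\Y'$ and $\|w\|\le2R$, define
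\[
\varphi_i(w,y)=F_i((z,y)+w)+\ell\|w\|^2,\qquad
\mathcal L(\nu,y)=\sum_i\pi_i\varphi_i(w_i,y)-\ell\|y-\bar y\|^2.
\]
Each $\varphi_i(\cdot,y)$ is $\ell$-strongly convex. Hence $\mathcal L$ is convex in $\nu$, by convexity of perspective functions. Clearly $\mathcal L(\nu,y)\ge\psi_\nu(y)-\ell\|y-\bar y\|^2$. Conversely, given $\nu$ and $y$, assign to each atom a piece that is active there. Pool the atoms assigned to the same piece, and label the result by that piece. Lemma~\ref{lem:lottery}(i) and Jensen's inequality give
\[
\min_{\nu\in\M_z}\mathcal L(\nu,y)=\psi(y)-\ell\|y-\bar y\|^2.
\]

\emph{Growth.} We claim that there are $w_i^*\in2R\B$ such that
\begin{equation}\label{eq:growth}
\mathcal L(\nu,y^*)\ge V(\bar y)+\frac\ell2\sum_i\pi_i\|w_i-w_i^*\|^2\qquad(\nu\in\M_z).
\end{equation}
The function $\Theta(\nu)=\sum_i\pi_i\varphi_i(w_i,y^*)$ is convex and positively homogeneous on the cone given by $\pi_i\ge0$ and $\|w_i\|\le2R$. The set $\M_z$ meets the interior of this cone: pool all atoms of one of its lotteries, and split the result into $p+1$ equal parts. By the subdifferential sum rule, at a minimizer $\nu^*$ of $\Theta$ over $\M_z$ there is a subgradient that, as a linear functional, is also minimized over $\M_z$ at $\nu^*$. Write it as $\sum_i\pi_iA_i(w_i)$ with $A_i$ affine. By homogeneity, it equals $\Theta$ at $\nu^*$, and $A_i\le\varphi_i(\cdot,y^*)$ on $2R\B$. Let $w_i^*$ minimize $\varphi_i(\cdot,y^*)-A_i$ on $2R\B$. Then $\varphi_i(w,y^*)\ge A_i(w)+\frac\ell2\|w-w_i^*\|^2$, which proves \eqref{eq:growth}. Put $q_i^*=(z,y^*)+w_i^*$.

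\emph{Procedure.} Keep one anchor $q_i$ for each piece, initially $(z,y^c)$. From an approximate value and gradient at $q_i$, form an affine function $T_i$ with $|F_i-T_i|\le\frac{L_1}2\|\cdot-q_i\|^2+\eta$ on $(z,y^c)+r_1\B$. Put $\hat F_i=T_i-\frac{L_1}2\|\cdot-q_i\|^2-\eta$, so that
\[
0\le F_i-\hat F_i\le L_1\|\cdot-q_i\|^2+2\eta.
\]
Replace $F_i$ by $\hat F_i$ in $\mathcal L$. The resulting known function is continuous, convex in $\nu$, and $2\ell$-strongly concave in $y$. Let $(\nu,\hat y)$ be a saddle point of it on $\M_z\times\Y'$. Its saddle value is at most $V(\bar y)$. Put
\[
\hat q_i=(z,\hat y)+w_i,\qquad E=\sum_i\pi_i\|\hat q_i-q_i\|^2.
\]
If $E\le\eta$, stop. Otherwise choose an index $i$ with the largest term in $E$, replace $q_i$ by $\hat q_i$, and repeat.

\emph{Analysis.} Strong concavity, the bound on $F_i-\hat F_i$, and $\ell\ge4L_1$ give
\begin{equation}\label{eq:upper}
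\mathcal L(\nu,y)\le V(\bar y)-\frac\ell2\|y-\hat y\|^2+2L_1(E+\eta)\qquad(y\in\Y').
\end{equation}
Taking $y=y^*$ and using \eqref{eq:growth}, we obtain
\begin{equation}\label{eq:contract}
\sum_i\pi_i\|w_i-w_i^*\|^2+\|\hat y-y^*\|^2\le4L_1(E+\eta)/\ell.
\end{equation}
If $E\le\eta$, then \eqref{eq:upper} and \eqref{eq:contract} give both conclusions. If $E>\eta$, then \eqref{eq:contract} gives
\[
\sum_j\pi_j\|\hat q_j-q_j^*\|^2\le16L_1E/\ell\le E/(9(p+1)).
\]
The chosen index has $\pi_i\|\hat q_i-q_i\|^2\ge E/(p+1)$. Hence $\|\hat q_i-q_i^*\|\le\frac13\|\hat q_i-q_i\|$, and
\[
\|q_i-q_i^*\|\ge\tfrac23\|\hat q_i-q_i\|\ge\max\Bigl\{2\|\hat q_i-q_i^*\|,\ \tfrac23\sqrt{\eta/(p+1)}\Bigr\}.
\]
Thus each replacement at least halves the distance from $q_i$ to the fixed point $q_i^*$, and occurs only while that distance is at least $\frac23\sqrt{\eta/(p+1)}$. There are $\Oh(\log(1/\eta))$ replacements, each costing $\Oh(\log(1/\eta))$ evaluations.
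\end{proof}

To accelerate, we use the following case of \cite[Proposition~4]{SLB}. Let $\phi$ be $\mu'$-strongly convex with an $L'$-Lipschitz gradient, and put $\varrho=\sqrt{\mu'/L'}$. Nesterov's method with step $1/L'$, momentum $(1-\varrho)/(1+\varrho)$, and gradient errors of norm at most $\eta'$ has optimality gaps $\Delta_j$ satisfying
\begin{equation}\label{eq:slb}
\sqrt{\Delta_j}\le(1-\varrho)^{j/2}\Bigl(\sqrt{2\Delta_0}+\eta'\sqrt{2/\mu'}\sum_{i=1}^j(1-\varrho)^{-i/2}\Bigr).
\end{equation}

\begin{lemma}\label{lem:inner}
The lottery step of Algorithm~\ref{alg} can be carried out with $\Oh(\mu^{-1/2}\log^3(1/\eps))$ evaluations.
\end{lemma}

\begin{proof}
The function $-V$ is a Moreau envelope of $-\psi$. Its gradient $2\ell(\bar y-y^*(\bar y))$ is $2\ell$-Lipschitz, and it is strongly convex with modulus $2\ell\mu/(2\ell+\mu)\ge\mu/2$. The functions $V$ and $\psi$ have the same maximizer $y^\circ$ and the same maximum $\psi^\circ$.

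Run Nesterov's method on $-V$ from $y_0$, computing gradients by Lemma~\ref{lem:prox} with $\eta=\eps^{10}$. Then $\Delta_0\le\ell D^2$ and $\eta'=2\ell\eps^5$. The errors contribute $\Oh(\eta'/\mu)=\Oh(\eps^4)$ to \eqref{eq:slb}. After $\Oh(\mu^{-1/2}\log(1/\eps))$ steps, the gap is $\Oh(\eps^8)$, so the iterate $\bar y$ satisfies $\|\bar y-y^\circ\|\le\eps^3$.

Apply Lemma~\ref{lem:prox} once more at $\bar y$ to obtain $\nu$, and choose $u\in\U$ with $\nu\in\M(u)$. Let $y\in\Y_b$ and $t=\eps^3$. Concavity of $\psi_\nu$, the inequality $\psi_\nu\ge\psi$, and \eqref{eq:cert} give
\[
(1-t)\psi^\circ+t\psi_\nu(y)\le\psi_\nu(y^\circ+t(y-y^\circ))\le\psi^\circ+\ell(1+D)^2\eps^6+4L_1\eps^{10}.
\]
Thus $\max\psi_\nu\le\psi^\circ+\Oh(\eps^3)$. The point $\tilde y=\Proj_{\Y_b}(\bar y)$ has $\psi(\tilde y)\ge\psi^\circ-L_1\eps^3$. Since $\eps^3=o(s^2)$, the claim follows.
\end{proof}

Progress is measured by the potential
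\[
\Psi(z):=\max_{y\in\Y_b}\bar F(z,y),\qquad \bar F(q):=\min_{\nu\in\M(0)}\nu[F(q+\cdot)].
\]
We have $|\bar F-F|\le L_1R$. Under the hypotheses of Lemma~\ref{lem:exact}, it follows that
\begin{equation}\label{eq:PsiPhi}
|\Psi(z)-\Phi(z)|\le L_1R.
\end{equation}

\begin{lemma}\label{lem:descent}
Suppose that $\chi>\eps s$, and let $z^+=z+(u_x,u_\zeta)$. If the center is also admissible for $x+u_x$, then $\Psi(z^+)\le\Psi(z)-\eps s/2$, both values being taken with this center.
\end{lemma}

\begin{proof}
For every $y\in\Y_b$ and $\|w\|\le2R$, the local model satisfies
\[
|F((z,y)+w)-H^y(w)|\le\alpha:=4L_1R^2.
\]
Apply Lemma~\ref{lem:lottery}(ii) to $H^y(u+\cdot)$ with step $0$. Then use \eqref{eq:tangent} and $\nu\in\M(u)$. This gives
\[
\bar F((z,y)+u)\le\E H^y(u+\tau\xi)+s^2+\alpha\le\nu[H^y]+2s^2+\alpha\le\psi_\nu(y)+2s^2+2\alpha.
\]
Next, let $H=H^{\tilde y}$, and let $u'\in\U$ attain $\chi$, so that $\Gamma_H(u')=\Gamma_H(0)-\chi$. Lemma~\ref{lem:lottery}(ii) with step $u'$, followed by the definition of $\M(0)$, gives
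\[
\psi(\tilde y)\le\Gamma_H(0)-\chi+s^2+\alpha+\ell R^2\le\bar F(z,\tilde y)-\chi+2s^2+2\alpha+\ell R^2.
\]
Combine these bounds with $\psi_\nu(y)\le\psi(\tilde y)+s^2$. Since $5s^2+4\alpha\le\ell R^2$,
\begin{equation}\label{eq:drop}
\bar F(z^+,y+u_y)\le\Psi(z)-\chi+2\ell R^2\le\Psi(z)-\eps s/2\qquad(y\in\Y_b).
\end{equation}
Finally, $\|\zeta+u_\zeta\|\le b/6$ and $2L_1R<1$. By Lemma~\ref{lem:exact}(iii), a maximizer $y'$ of $\bar F(z^+,\cdot)$ on $\Y_b$ has $\dist(y',\Y)<b/2$. We may therefore take $y=y'-u_y$ in \eqref{eq:drop}.
\end{proof}

It remains to examine the output. Let $I$, $g_i$, $v_i$, and $\omega_i$ be given by Lemma~\ref{lem:pieces} at $(x,\tilde y)$. Let $\pi_i$ be the probability that $\tau\xi$ lies in the $i$th cell of $H=H^{\tilde y}$. Define
\begin{equation}\label{eq:lambda}
\lambda_i:=\Lambda\pi_i\omega_i\quad(i\in I),\qquad\lambda_i:=0\quad(i\notin I).
\end{equation}
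The algorithm uses nonnegative approximations of the $\omega_i$ with accuracy $\eps$. This changes the residuals by $\Oh(\eps)$.

\begin{theorem}[KKT guarantee]\label{thm:kkt}
If $\chi\le\eps s$, then $(x_\out,y_\out,\lambda)$ is an $\Oh(\eps)$-KKT point of \eqref{P}, and $\|\lambda\|=\Oh(1)$.
\end{theorem}

\begin{proof}
The bound on $\lambda$ follows from Lemma~\ref{lem:pieces}. Write $y=\tilde y$. Let $\hat u$ minimize $\langle G,u\rangle+\frac\eps s\|u\|^2$ over $\U$. Its optimality condition, tested at $0$, gives $\frac{2\eps}s\|\hat u\|^2\le\chi\le\eps s$. So the constraint $\|u\|\le s$ is inactive. It follows that $x_\out=x+\hat u_x$ and
\begin{equation}\label{eq:Gsmall}
\max\{\dist(0,G_x+N_\X(x_\out)),\ \|G_\zeta\|,\ \|G_y\|\}\le2\eps.
\end{equation}
Moreover, $\|G-\sum_i\pi_i\nabla F_i(z,y)\|\le s^2$. Since $\nabla_\zeta F_i=\gamma(y_\out-y)$ for every $i$, we obtain $\|(x_\out,y_\out)-(x,y)\|=\Oh(\eps)$.

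The weights $\pi_i$ concentrate on nearly active pieces. Indeed,
\[
\sum_i\pi_iH_i(0)\le\E H(\tau\xi)+\sum_i\E|\langle\nabla H_i,\tau\xi\rangle|\le H(0)+\Oh(\tau).
\]
In terms of the gauge at $(x,y)$, this gives
\begin{equation}\label{eq:active}
\sum_{i=0}^p\pi_i(g-g_i)=\Oh(\eps),
\end{equation}
where every term is nonnegative. Take the inner product of $\sum_i\pi_i\nabla_yF_i$ with $y-a$. By \eqref{eq:gradg}, \eqref{eq:F0lip}, and \eqref{eq:Gsmall},
\[
\Lambda\sum_{i\in I}\pi_ig_i\le D(\|\nabla_yF_0\|+1)\le\Lambda/4.
\]
As $g_i\ge1/2$, the indices outside $I$ carry weight at least $1/2$. They have $g_i=1$, so \eqref{eq:active} yields $g-1=\Oh(\eps)$. Hence $\dist(y,C(x))=\Oh(\eps)$, which bounds the feasibility residual.

Using \eqref{eq:active} again, we get $\sum_{i\in I}\pi_i|g_i-1|=\Oh(\eps)$. Since $\|v_i-y\|\le2D|g_i-1|$,
\[
\sum_{i\in I}\lambda_i\bigl(|g_i-1|+\|(x,v_i)-(x_\out,y_\out)\|\bigr)=\Oh(\eps).
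\]
By \eqref{eq:gradg} and (H2), this implies
\[
\sum_i|\lambda_ic_i(x_\out,y_\out)|=\Oh(\eps),\qquad
\Lambda\sum_i\pi_i\nabla g_i=Jc(x_\out,y_\out)^\top\lambda+\Oh(\eps).
\]
Finally, $\nabla_xF_0=\nabla_xf$ and $\nabla_yF_0=\nabla_yf-\eps(y-y_0)-\gamma(y+\zeta-y_\out)$, where $y+\zeta-y_\out\in N_\Y(y_\out)$. Substitution in \eqref{eq:Gsmall} bounds both stationarity residuals.
\end{proof}

\subsection{Nonconvex--(Strongly) Concave Complexity}

We now count the evaluations.

\begin{theorem}[Complexity for convex feasible sets]\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $\eps\in(0,1/2]$. Algorithm~\ref{alg}, run with a small constant multiple of $\eps$ as its tolerance, returns an $\eps$-KKT point of \eqref{P} with $\|\lambda\|=\Oh(1)$ after
\[
\Oh\!\left(\frac{\log^5(1/\eps)}{\eps^2\sqrt{\sigma+\eps}}\right)
\]
evaluations. The constants depend only on $(p,L,D,r,\delta)$. In particular, the count is $\tilde\Oh(\eps^{-2})$ for fixed $\sigma>0$ and $\tilde\Oh(\eps^{-5/2})$ for $\sigma=0$.
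\end{theorem}

\begin{proof}
By rescaling, it suffices to obtain an $\Oh(\eps)$-KKT point with a small tolerance $\eps$. Call the $K$ iterations that share a center an epoch. During an epoch, $x$ moves by at most $Ks\le b_1/2$. By Lemma~\ref{lem:center}(ii), the center stays admissible, and it is a feasible starting point for the next centering.

We show by induction that every iterate satisfies
\begin{equation}\label{eq:induction}
\|\zeta_k\|\le b/8,\qquad\Phi(z_k)\le L-k\eps s/4+2L_1R.
\end{equation}
At $k=0$, we have $\zeta_0=0$ and $\Phi(z_0)\le L$. Suppose \eqref{eq:induction} holds before index $k$. Then Lemma~\ref{lem:descent} applies to all earlier steps, and $\|\zeta_k\|\le b/6$. By \eqref{eq:PsiPhi}, the first $j$ steps of an epoch reduce $\Phi$ by at least $j\eps s/2-2L_1R$. For a full epoch this is at least $K\eps s/4$, because $Ks\ge b_1/4$ and $R=o(\eps)$. Summing over epochs gives the second inequality in \eqref{eq:induction}. Lemma~\ref{lem:exact}(ii) then gives the first.

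Since $\Phi(z_k)\ge-L-1$, the test succeeds at some
\[
k\le8(L+1)/(\eps s)=\Oh(\eps^{-2}\log^2(1/\eps)).
\]
By Lemmas~\ref{lem:center}, \ref{lem:pieces}, and \ref{lem:inner}, each iteration uses $\Oh(\mu^{-1/2}\log^3(1/\eps))$ evaluations. Theorem~\ref{thm:kkt} completes the proof.
\end{proof}

The EMFCQ of \cite{ALDER} asks that, at every $(x,y)\in\X\times\Y$, there be a tangent direction to $\Y$ at $y$, of norm at most $Z$, along which every violated constraint has derivative at most $-\delta$. It does not require a Slater point, and it allows equalities that are affine in $y$. Such constraints can be added to ours by lifting.

\begin{corollary}\label{cor}
Suppose Assumption~\ref{ass} holds. Add to \eqref{P} constraints $e_j(x,y)\le0$, $j=1,\dots,p'$, which obey the bounds in (H2) and are convex in $y$ on $\X_r\times\Y_r$. If the system $(c,e)$ satisfies the EMFCQ, then the bound of Theorem~\ref{thm:main} holds for the enlarged problem, with constants that also depend on $p'$ and $Z$.
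\end{corollary}

Taking $c\equiv-2$ covers the problem class of \cite{ALDER}, provided its smoothness and convexity assumptions hold on a neighborhood of $\X\times\Y$.

\begin{proof}
Put $M=2LZ/\delta+2$. Apply Theorem~\ref{thm:main} with constraints $c$, outer variable $(x,\vartheta)\in\X\times[0,M]^{p'}$, and objective
\[
f(x,y)-\tfrac12\|[\vartheta+e(x,y)]_+\|^2+\tfrac12\|\vartheta\|^2,
\]
which satisfies (H2) with a larger constant. Let $(x,\vartheta,y,\lambda)$ be the output, and set $\lambda'=[\vartheta+e(x,y)]_+=\Oh(1)$. With multipliers $(\lambda,\lambda')$, both stationarity residuals of the enlarged problem are at most $\eps$. The $\vartheta$-gradient is $\vartheta-\lambda'$. Stationarity in $\vartheta$ therefore gives
\[
e_j(x,y)\le\eps\ \text{ if }\vartheta_j<M,\qquad e_j(x,y)\ge-\eps\ \text{ if }\lambda_j'>0.
\]
Let $\vio(\cdot)=\max_{i,j}\{0,c_i(x,\cdot),e_j(x,\cdot)\}$. It remains to show that $\vio(y)=\Oh(\eps)$. If $\vio(y)>\eps$, it is attained by some $e_j$ with $\vartheta_j=M$. Hence $\langle\lambda',e(x,y)\rangle\ge M\vio(y)-\Oh(\eps)$.

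Let $y'$ minimize $\vio(\cdot)+\frac\delta{2Z}\|\cdot-y\|$ over $\Y$. If $\vio(y')>0$, the EMFCQ direction would decrease this function. So $y'$ is feasible and $\|y'-y\|\le2Z\vio(y)/\delta$. The same argument for $c$ alone gives $\dist(y,C(x))=\Oh(\eps)$. By (H3), $c_i(x,y+t(y'-y))\le\Oh(\eps)$ for $t\in(0,1]$. Smoothness and approximate complementarity then give
\[
\langle J_yc^\top\lambda,y'-y\rangle\le\Oh(\eps/t)+\Oh(t)\vio(y).
\]
Convexity gives $\langle J_ye^\top\lambda',y'-y\rangle\le-\langle\lambda',e(x,y)\rangle$. Testing $y$-stationarity with $y'-y$, we obtain
\[
M\vio(y)\le\bigl(2LZ/\delta+\Oh(t)\bigr)\vio(y)+\Oh(\eps/t).
\]
A small constant $t$ yields $\vio(y)=\Oh(\eps)$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Two Examples}\label{sec:examples}

\subsection{Convex Sets without a Smooth Convex Description}

Let $\X=[-1,1]$, $\Y=[-2,2]^2$, $c_1=-y_2$, and $c_2=xy_1^2-y_2$. The feasible set is $\{y:y_2\ge[x]_+y_1^2\}$, which is convex. The point $(0,1)$ is strictly feasible and $\partial_{y_2}c_i=-1$. Hence (H3) and (H4) hold.

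\begin{proposition}\label{prop:norep}
No finite family of $C^1$ functions that are convex in $y$ and satisfy Slater's condition at $x=0$ defines the same subsets of $\Y$ for all $x\in\X$.
\end{proposition}

\begin{proof}
Suppose such a family exists. Let $\tilde c$ be any member that vanishes at $x=0$, $y=(1,0)$. The convex function $t\mapsto\tilde c(0,(t,0))$ is nonpositive on $[-2,2]$ and has an interior zero, so it vanishes identically. Consider
\[
h(t):=\partial_x\tilde c(0,(t,0))=\lim_{x\to0}\tilde c(x,(t,0))/x.
\]
The limit from the right shows that $h$ is convex, and the limit from the left shows that it is concave. Feasibility of $(t,0)$ for $x<0$ gives $h\ge0$. Feasibility of $(0,0)$ for $x>0$ gives $h(0)\le0$. Hence the affine function $h$ is zero.

At $(0,(1,0))$ we thus have $\partial_x\tilde c=\partial_{y_1}\tilde c=0$, and Slater's condition forces $\partial_{y_2}\tilde c<0$. It follows that $\tilde c(x,(1,x/2))<0$ for small $x>0$. By continuity, the same holds for members that are negative at $(0,(1,0))$. But $(1,x/2)$ is infeasible for $x>0$, a contradiction.
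\end{proof}

\subsection{Nonconvex Feasible Sets}

We finally show that (H3) cannot be dropped. We use the following result of Bernasconi et al.\ \cite[Theorem~6.1]{BCCH}. Let $\phi:[0,1]^d\times[0,1]^d\to[-1,1]$ be such that $\phi$ and $\nabla\phi$ are $1$-Lipschitz. For some $\epsilon_d$ inversely polynomial in $d$, finding $(x,v)$ with
\begin{equation}\label{eq:gap}
\langle-\nabla_x\phi(x,v),x'-x\rangle\le\epsilon_d,\qquad\langle\nabla_v\phi(x,v),v'-v\rangle\le\epsilon_d\qquad(x',v'\in[0,1]^d)
\end{equation}
requires $2^{d^{\Omega(1)}}$ first-order queries in the worst case.

\begin{proposition}\label{prop:hard}
There is a class of problems \eqref{P} with $p=1$ and $\sigma=1/4$, satisfying (H1), (H2), (H4), and the EMFCQ with absolute constants, on which finding an $\eps$-KKT point requires $2^{\eps^{-\Omega(1)}}$ evaluations.
\end{proposition}

\begin{proof}
Put $\eta=\epsilon_d/(2\sqrt d)$. Let $\varsigma:\R\to[0,1]$ be the identity on $[\eta,1-\eta]$, with $|\varsigma'|\le1$ and $\varsigma'$ Lipschitz with constant $1/\eta$. Apply it componentwise. With $y=(v,t)$, define
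\begin{gather*}
\X=d^{-1/2}[\eta,1-\eta]^d,\qquad\Y=\X\times[-1,1],\qquad
h(x,v)=\frac{\eta}{16d}\,\phi\bigl(\varsigma(\sqrt d\,x),\varsigma(\sqrt d\,v)\bigr),\\
f(x,y)=t-\|y\|^2/8,\qquad c=f-h.
\end{gather*}
The values of $h$, its gradients, and the Lipschitz constant of $\nabla h$ are bounded by $1/8$ everywhere. We have $\partial_tc=1-t/4$. On $\X\times\Y$, we also have $c\ge1/8$ for $t\ge1/2$ and $c\le-3/8$ for $t\le-1/2$. This gives (H1), (H2), and (H4) with $r=1$, and the EMFCQ holds with the direction of decreasing $t$.

Let $(x,y,\lambda)$ be an $\eps$-KKT point with $\eps<1/8$. Feasibility gives $t<1/2$. Stationarity in $t$ then gives $\lambda\ge1-4\eps/3$, and complementarity gives $t>-1/2$. So $t$ is interior, and $|\lambda-1|\le4\eps/3$.

Now $f-\lambda c=h+(1-\lambda)c$ and $\|\nabla c\|\le3/2$ on $\X\times\Y$. Hence both stationarity residuals of $h$ at $(x,v)$ are at most $3\eps$. Since $\X$ has diameter at most $1$, the point $\sqrt d\,(x,v)$ satisfies \eqref{eq:gap} with right-hand side $48d\eps/\eta+\eta\sqrt d$. This is at most $\epsilon_d$ if $\eps\le\epsilon_d\eta/(96d)$, which allows $d=\eps^{-\Omega(1)}$. Each evaluation needs only one first-order query to $\phi$, so the claim follows.
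\end{proof}

\section{Conclusions}\label{sec:concl}

Under Slater and nondegeneracy conditions, the oracle complexity of \eqref{P} does not require convex constraint functions. For convex feasible sets, GALA finds an $\eps$-KKT point with $\tilde\Oh(\eps^{-2})$ evaluations under strong concavity and $\tilde\Oh(\eps^{-5/2})$ under concavity, even when Lagrangian duality fails. For nonconvex sets, the same regularity conditions allow exponential complexity. We leave open whether the logarithmic factors are necessary, and whether a single-loop method with inexpensive iterations can attain these bounds.

\end{document}
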